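\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Rex}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\esum}{+_{\rm e}}
\newcommand{\vsum}{+_{\rm v}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\tos}{\rightrightarrows}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\sc Extended Forward-Backward Algorithm\\
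without Qualification or Maximality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Lassonde and Nagesseur proved that their extended forward-backward algorithm
converges weakly in average when the extended sum of the two operators is
maximal monotone and a quantitative qualification condition holds at every
solution. We remove both hypotheses for regular step sizes, and for arbitrary
step sizes if the space is finite dimensional or the backward step is a
projection. The averages converge weakly to a zero of the variational sum if
there is one, and tend to infinity in norm otherwise. After a shift of one index
in the backward step, no restriction on the steps, the space or the operators
has to be added. Without this shift, an example with irregular steps shows that
the qualification condition cannot simply be deleted. For convex minimization
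with steps of bounded variation, the iterates themselves converge weakly.

\medbreak\noindent
\textbf{Keywords:} maximal monotone operator, $\eps$-enlargement, extended sum,
variational sum, forward-backward algorithm, proximal subgradient algorithm,
convergence in average.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 47J25, 47H05, 90C25.

\section{Introduction}

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $\Hcal$.
The forward-backward algorithm looks for a zero of their sum by alternating
explicit steps on $B$ and proximal steps on $A$. For a set-valued $B$, the basic
result is due to Passty \cite{Pas79}: the iterates converge weakly in average
if $A+B$ is maximal monotone and has a zero, the step sizes lie in
$\ell^2\setminus\ell^1$, and the selected values of $B$ stay bounded.
We refer to Peypouquet-Sorin \cite{PS10} for background.

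In the absence of a qualification condition, the pointwise sum $A+B$ may be too
small to describe the problem at hand. For instance, the solutions of
\begin{equation}\label{min}
\mbox{Minimize } f(x)+g(x) \mbox{ over } x\in\Hcal,
\end{equation}
with $f,g$ proper convex lower semicontinuous, need not be zeros of
$\partial f+\partial g$. Two larger sums repair this defect: the
\textit{variational sum} $A\vsum B$ of Attouch-Baillon-Th\'era \cite{ABT94},
and the \textit{extended sum} $A\esum B$ of Revalski-Th\'era \cite{RT02}, which
is built from the enlargements $A^\eps$ and $B^\eps$. The first contains the
second, and they agree when the second is maximal monotone.

Moudafi-Th\'era \cite{MT01} adapted the double-backward scheme to the extended
sum, under a boundedness assumption on an enlargement at the solutions.
Lassonde-Nagesseur \cite{LN13} then introduced the \textit{extended
forward-backward} algorithm
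\begin{equation}\label{efb}
x_{n+1}=(I+\lambda_nA)^{-1}(x_n-\lambda_nu_n),\qquad u_n\in B^{\eps_n}x_n,
\end{equation}
with positive parameters such that
\begin{equation}\label{LNparam}
\sum\lambda_n=\infty,\quad \sum\lambda_n^{4/3}<\infty,\quad
\eps_n=\lambda_n^{1/3}.
\end{equation}
Their main result \cite[Theorem 3.1]{LN13} gives weak convergence in average to
a zero of $A\esum B$, provided $\D(A)\subset\bigcap_{\eps>0}\D(B^\eps)$, the
operator $A\esum B$ is maximal monotone and has a zero, and:
\ps\noindent
(H1) $\sup_n\eps_n\|u_n\|<\infty$,

\noindent
(H2) each zero $x$ of $A\esum B$ satisfies
$0\in\bigcap_n\overline{A^{\eps_n}x+B^{\eps_n}x\cap(M/\eps_n)B_\Hcal}$
for some $M>0$.
\ps\noindent
Here $B_\Hcal$ is the unit ball. Hypothesis (H1) concerns quantities computed by
the algorithm. By contrast, (H2) is a weak qualification condition: it
prescribes the growth of approximate multipliers at all the unknown solutions,
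and it can fail in the plane. Maximality of $A\esum B$ can fail as well.

In this paper we show that \textit{both (H2) and the maximality of the sum can be
dropped} in each of the following situations (Corollary \ref{cor}):
\begin{itemize}
\item the step sizes are regular, for instance $\lambda_n=c(n+1)^{-p}$, or more
generally nonincreasing with $\lambda_{n-1}/\lambda_n$ bounded;
\item $\Hcal$ is finite dimensional;
\item $A$ is the normal cone to a closed convex set;
\item the resolvent in (\ref{efb}) is replaced by $(I+\lambda_{n+1}A)^{-1}$.
\end{itemize}
The averages converge weakly to a zero of $A\vsum B$ if there is one, and tend to
infinity in norm otherwise. The variational sum is not assumed to be maximal
either. If $A\esum B$ is maximal, (H2) can be dropped for all steps of bounded
variation, in particular for all nonincreasing steps. These statements follow
from Theorem \ref{main}, in which (\ref{LNparam}) and (H1) are also relaxed to
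summability conditions. On the other hand, (H2) cannot be deleted from
\cite[Theorem 3.1]{LN13} as it stands: in infinite dimension, irregular steps can
drive the averages to infinity, even for two subdifferentials
(Theorem \ref{counter}).

For problem (\ref{min}) and steps of bounded variation, we obtain weak
convergence without averaging (Theorem \ref{convex}). The closest results that we
know rest on bounded subgradients. Alber-Iusem-Solodov \cite{AIS98} take for $g$
an indicator and assume that the $\eps$-subdifferential of $f$ is bounded on
bounded sets. Bello Cruz \cite{Bel17} assumes that $\partial f$ is bounded on
bounded subsets of the domain of $g$, and that $\partial g$ has a bounded
selection on this domain. D\'{\i}az Mill\'an-Pent\'on Machado \cite{DP19} assume
that subgradients of both functions are bounded along the iterates. Here the
subgradients may be unbounded, and $\partial f+\partial g$ may be empty.

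The proof in \cite{LN13} compares the values of $A$ and of $B$ separately with
approximate multipliers, which is why their size matters. We group instead each
backward step with the \textit{next} forward step. These two steps evaluate $A$
and $B$ at the same point, so no multiplier is needed. This backward-forward
reading of the iteration was studied for cocoercive $B$ by
Attouch-Peypouquet-Redont \cite{APR18}, and a similar shift of index is classical
in estimates of function values for composite subgradient methods, see
\cite[Chapter 9]{Bec17}.

\section{Tools}

We identify an operator $T:\Hcal\tos\Hcal$ with its graph and write $\D(T)$ for
its domain. For $T$ maximal monotone and $\eps\ge0$, the
\textit{$\eps$-enlargement} of $T$ is given by
\[
T^\eps x:=\{u\in\Hcal:\la u-v,x-y\ra\ge-\eps,\ \forall(y,v)\in T\}.
\]
Thus $T^0=T$. For a proper convex lower semicontinuous $f$, the
$\eps$-subdifferential $\partial_\eps f$ is contained in $(\partial f)^\eps$.
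We use two known facts (see \cite{BSS99,BS99}); the second is the transportation
formula.

\begin{proposition}\label{transport}
Let $T:\Hcal\tos\Hcal$ be maximal monotone.

{\rm (i)} If $u\in T^\eps x$ and $v\in T^\eta y$, then
$\la u-v,x-y\ra\ge-(\sqrt\eps+\sqrt\eta)^2$.

{\rm (ii)} Let $u_i\in T^{\eps_i}x_i$ and $t_i\ge0$ for finitely many $i$, with
$\sum t_i=1$. Put $x=\sum t_ix_i$, $u=\sum t_iu_i$ and
$\eps=\sum t_i(\eps_i+\la u_i,x_i\ra)-\la u,x\ra$.
Then $\eps\ge0$ and $u\in T^\eps x$.
\end{proposition}

For $r>0$, let $T_r:=(I-(I+rT)^{-1})/r$ be the Yosida approximation of $T$, and
let $T_0:=T$. If $p\in T_ry$, then $p\in T(y-rp)$. Since
$\la u-p,p\ra\le\|u\|^2/4$, it follows that
\begin{equation}\label{yosida}
\la u-p,x-y\ra\ge-\eps-\frac r4\|u\|^2,\qquad
\forall(x,u)\in T^\eps,\ (y,p)\in T_r.
\end{equation}

Let now $A,B:\Hcal\tos\Hcal$ be maximal monotone. Their \textit{extended sum} is
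\[
(A\esum B)x:=\bigcap_{\eps>0}\overline{A^\eps x+B^\eps x}.
\]
For convex lower semicontinuous $f,g:\Hcal\to\Rex$ with $f+g$ proper, one has
(see \cite{RT02})
\begin{equation}\label{RT}
\partial g\esum\partial f=\partial(f+g),
\end{equation}
which is a maximal monotone operator.

Call a sequence $(r_k,s_k)\to(0,0)$ \textit{admissible} if $r_k,s_k\ge0$ and
$r_k+s_k>0$. Each $A_{r_k}+B_{s_k}$ is then maximal monotone, one of the summands
being Lipschitz on $\Hcal$. The \textit{variational sum} $A\vsum B$
(see \cite{ABT94,GL12}) consists of the pairs $(y,v)$ which, for every admissible
sequence, are strong limits of pairs $(y_k,v_k)\in A_{r_k}+B_{s_k}$.
It is clearly monotone.

The following notion will serve as a substitute for maximality. We say that
$(y,v,\rho)\in\Hcal\times\Hcal\times[0,+\infty[$ is a \textit{test triple} if
\begin{equation}\label{test}
\la a+b-v,x-y\ra\ge\rho-\eps-\eta
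\end{equation}
for all $x\in\Hcal$, $\eps,\eta\ge0$, $a\in A^\eps x$ and $b\in B^\eta x$.
Assertion (iii) below is known, and so is the description of the variational sum
by resolvents on which (ii) is based (see \cite{ABT94,Gar09,GL12}).

\begin{proposition}\label{triples}
Assume that $\D(A^\eps)\cap\D(B^\eta)\ne\emptyset$ for some $\eps,\eta\ge0$.

{\rm (i)} If $v\in(A\vsum B)y$, then $(y,v,0)$ is a test triple.

{\rm (ii)} If $w\notin(A\vsum B)\xi$, then there is a test triple of the form
$(y,w+\xi-y,\rho)$ with $\|\xi-y\|^2+\rho>0$.

{\rm (iii)} $A\esum B\subset A\vsum B$, with equality if $A\esum B$ is maximal
monotone.
\end{proposition}

\proof
Let $(r_k,s_k)$ be admissible and $(y_k,v_k)\in A_{r_k}+B_{s_k}$. Applying
(\ref{yosida}) to $A$ and to $B$, we get, for $a\in A^\eps x$ and
$b\in B^\eta x$,
\begin{equation}\label{yosida2}
\la a+b-v_k,x-y_k\ra\ge-\eps-\eta-\frac{r_k\|a\|^2+s_k\|b\|^2}{4}.
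\end{equation}
Letting $k\to\infty$ with $(y_k,v_k)\to(y,v)$ proves (i).
\ps
(ii) Choose an admissible sequence for which $(\xi,w)$ is not a limit of pairs in
$A_{r_k}+B_{s_k}$. Minty's theorem provides $y_k$ such that
$v_k:=w+\xi-y_k\in(A_{r_k}+B_{s_k})y_k$. Then $(y_k)$ does not converge to $\xi$,
so along a subsequence $\|y_k-\xi\|\ge c>0$. For one fixed choice of $x,a,b$, the
left-hand side of (\ref{yosida2}) is $-\|y_k\|^2+O(1+\|y_k\|)$, hence $(y_k)$ is
bounded. Along a further subsequence, $y_k\to y$ weakly and
$\|y_k-y\|^2\to\rho$. We then have
\[
\|\xi-y\|^2+\rho=\lim\|y_k-\xi\|^2\ge c^2.
\]
For arbitrary $x,a,b$, the left-hand side of (\ref{yosida2}) tends to
$\la a+b-(w+\xi-y),x-y\ra-\rho$. This gives (\ref{test}).
\ps
(iii) Suppose that $w$ belongs to $(A\esum B)\xi$ but not to $(A\vsum B)\xi$.
Write (\ref{test}) for the triple given by (ii), with $x=\xi$, $\eps=\eta\to0$
and $a+b\to w$. We obtain $-\|\xi-y\|^2\ge\rho$, a contradiction.
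The case of equality follows from the monotonicity of $A\vsum B$.
\cqfd

The last tool extracts information on the values of $f$ from
$(\partial f)^\eps$, which may be strictly larger than $\partial_\eps f$.

\begin{proposition}\label{values}
Let $f:\Hcal\to\Rex$ be proper convex lower semicontinuous,
$u\in(\partial f)^\eps x$, $f(y)<+\infty$ and $0<\tau<1$. Then
\[
f((1-\tau)x+\tau y)-f(y)\le(1-\tau)\la u,x-y\ra+\eps/\tau.
\]
\end{proposition}

\proof
Put $m=(1-\tau)x+\tau y$, so that $x-m=\tau(x-y)$ and $m-y=(1-\tau)(x-y)$.
The Moreau envelope $f_r$ of $f$ is convex, has gradient $(\partial f)_r$, and
increases pointwise to $f$ as $r\searrow0$. By convexity and (\ref{yosida}),
\[
f_r(m)-f(y)\le\frac{1-\tau}{\tau}\la\nabla f_r(m),x-m\ra
\le\frac{1-\tau}{\tau}\Big(\la u,x-m\ra+\eps+\frac r4\|u\|^2\Big).
\]
It remains to let $r\searrow0$.
\cqfd

\section{Convergence of the algorithm}

Throughout this section, $A$ and $B$ are arbitrary maximal monotone operators on
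$\Hcal$, and
\[
\Scal:=(A\vsum B)^{-1}(0).
\]
This set may be empty. By Proposition \ref{triples}, it is the set of zeros of
$A\esum B$ whenever this operator is maximal monotone.

We allow different step sizes $\lambda_n>0$ and $\mu_n>0$ in the forward and
backward steps:
\begin{equation}\label{alg}
x_{n+1}=(I+\mu_{n+1}A)^{-1}(x_n-\lambda_nu_n)
\quad\mbox{with } u_n\in B^{\eps_n}x_n,\quad\forall n\in\N.
\end{equation}
Algorithm (\ref{efb}) corresponds to $\mu_{n+1}=\lambda_n$. We call the choice
$\mu_n=\lambda_n$ the \textit{shifted algorithm}. The inclusion
$\D(A)\subset\bigcap_{\eps>0}\D(B^\eps)$ guarantees that the iteration can be
continued when the $\eps_n$ are positive; it has no other role here. Set
\[
\sigma_n:=\sum_{k=1}^n\lambda_k,\qquad
\xb_n:=\frac1{\sigma_n}\sum_{k=1}^n\lambda_kx_k.
\]

\begin{theorem}\label{main}
Let $(x_n)$ and $(u_n)$ satisfy (\ref{alg}), where $(\eps_n)$ is nonnegative and
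bounded, and
\begin{equation}\label{param}
\sum\lambda_n=\infty,\quad\sum\lambda_n\eps_n<\infty,\quad
\sum\lambda_n^2\|u_n\|^2<\infty.
\end{equation}
Assume that one of the following conditions holds:
\ps
{\rm (a)} $\sum|\lambda_n-\mu_n|\,(1+\|u_n\|)<\infty$;

{\rm (b)} $\sum|\lambda_n-\mu_n|<\infty$ and $A\esum B$ is maximal monotone;

{\rm (c)} $\dim\Hcal<\infty$, $\mu_{n+1}=\lambda_n$ for all $n$, and
$\sum\lambda_n^2<\infty$.
\ps\noindent
If $\Scal\ne\emptyset$, then $\lim\|x_n-y\|$ exists for every $y\in\Scal$, and
$(\xb_n)$ converges weakly to a point of $\Scal$.
If $\Scal=\emptyset$, then $\|\xb_n\|\to\infty$.
\end{theorem}

\proof
For $n\ge1$, let $a_n\in Ax_n$ be defined by
\begin{equation}\label{an}
x_n+\mu_na_n=x_{n-1}-\lambda_{n-1}u_{n-1}.
\end{equation}
Since $x_1\in\D(A)\cap\D(B^{\eps_1})$, Proposition \ref{triples} applies.
Put $z_n:=x_n-\lambda_nu_n$ in cases (a) and (b), and $z_n:=x_{n+1}$ in case (c).
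The letter $K$ stands for various constants independent of $n$.

\medbreak\noindent
\textit{Step 1. For every test triple $(y,v,\rho)$, there is a summable sequence
$\gamma_n\ge0$ such that, for $n\ge1$,}
\begin{equation}\label{key}
\|z_n-y\|^2+2\lambda_n\big(\la v,x_n-y\ra+\rho\big)
\le\|z_{n-1}-y\|^2+\gamma_n(1+\|x_n-y\|).
\end{equation}
Set
\[
\alpha_n:=\la a_n,x_n-y\ra,\qquad
\beta_n:=\la u_n-v,x_n-y\ra-\rho+\eps_n.
\]
Inequality (\ref{test}) at the point $x_n$ reads $\alpha_n+\beta_n\ge0$.

Consider first cases (a) and (b). Since $z_{n-1}=x_n+\mu_na_n$, expanding the
squares gives the following identity, valid for every $y\in\Hcal$:
\begin{equation}\label{identity}
\|z_n-y\|^2+2\la\mu_na_n+\lambda_nu_n,x_n-y\ra
=\|z_{n-1}-y\|^2+\lambda_n^2\|u_n\|^2-\mu_n^2\|a_n\|^2.
\end{equation}
The left-hand side of (\ref{key}) is therefore at most
\[
\|z_{n-1}-y\|^2+\lambda_n^2\|u_n\|^2+2\lambda_n\eps_n
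-2(\mu_n\alpha_n+\lambda_n\beta_n),
\]
and in view of (\ref{param}) only the last term has to be estimated.

In case (a), we have $|\beta_n|\le K(1+\|u_n\|)(1+\|x_n-y\|)$, so
\begin{align*}
\mu_n\alpha_n+\lambda_n\beta_n
&=\mu_n(\alpha_n+\beta_n)+(\lambda_n-\mu_n)\beta_n\\
&\ge-K|\lambda_n-\mu_n|(1+\|u_n\|)(1+\|x_n-y\|),
\end{align*}
and (\ref{key}) follows.

In case (b), letting $\eps=\eta\to0$ in (\ref{test}) shows that
$\la w-v,x-y\ra\ge0$ for all $(x,w)\in A\esum B$. By maximality,
$v\in(A\esum B)y$. In particular, we can fix $a\in A^1y$ and $b\in B^1y$.
Proposition \ref{transport}\,(i) gives
\[
\la a_n-a,x_n-y\ra\ge-1,\qquad\la u_n-b,x_n-y\ra\ge-(1+\sqrt{\eps_n})^2,
\]
so both $\alpha_n$ and $\beta_n$ are at least $-K(1+\|x_n-y\|)$.
With $\nu_n:=\min\{\lambda_n,\mu_n\}$, we get
\begin{align*}
\mu_n\alpha_n+\lambda_n\beta_n
&=\nu_n(\alpha_n+\beta_n)+(\mu_n-\nu_n)\alpha_n+(\lambda_n-\nu_n)\beta_n\\
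&\ge-K|\lambda_n-\mu_n|(1+\|x_n-y\|),
\end{align*}
and (\ref{key}) follows again.

In case (c), we construct a multiplier relative to the convex hull $E$ of
$\{x_n:n\ge1\}$. For $x\in E$, let
\[
\varphi(x):=\inf\sum t_n\alpha_n,\qquad\psi(x):=\inf\sum t_n\beta_n,
\]
where the infima run over all representations $x=\sum t_nx_n$ as a finite convex
combination. Let $(t_n)$ and $(t'_n)$ be two representations of the same $x$.
By Proposition \ref{transport}\,(ii), there are $\eps,\eta\ge0$ such that
$a:=\sum t_na_n\in A^\eps x$, $b:=\sum t'_nu_n\in B^\eta x$ and
\[
\sum t_n\alpha_n=\la a,x-y\ra+\eps,\qquad
\sum t'_n\beta_n=\la b-v,x-y\ra-\rho+\eta.
\]
These two numbers have a nonnegative sum by (\ref{test}). Hence $\varphi$ and
$\psi$ are finite convex functions on $E$, with $\varphi+\psi\ge0$. Extend them
by $+\infty$ outside $E$. Their common domain has nonempty relative interior
because $\dim\Hcal<\infty$. So Fenchel's duality theorem
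\cite[Theorem 31.1]{Roc70} provides an affine function $\ell$ with
$-\psi\le\ell\le\varphi$. If $c$ is its gradient, then
\[
\alpha_{n+1}+\beta_n\ge\ell(x_{n+1})-\ell(x_n)=-\lambda_n\la c,a_{n+1}+u_n\ra.
\]
Taking squared norms in $x_{n+1}-y+\lambda_na_{n+1}=x_n-y-\lambda_nu_n$, we find
\begin{align*}
&\|x_{n+1}-y\|^2-\|x_n-y\|^2+2\lambda_n\big(\la v,x_n-y\ra+\rho\big)\\
&\qquad=2\lambda_n\eps_n-2\lambda_n(\alpha_{n+1}+\beta_n)
+\lambda_n^2\big(\|u_n\|^2-\|a_{n+1}\|^2\big)\\
&\qquad\le2\lambda_n\eps_n+\lambda_n^2\big(\|u_n+c\|^2-\|a_{n+1}-c\|^2\big).
\end{align*}
Thus (\ref{key}) holds with $\gamma_n=2\lambda_n\eps_n+\lambda_n^2\|u_n+c\|^2$.

\medbreak\noindent
\textit{Step 2. For every test triple $(y,v,\rho)$,}
\begin{equation}\label{limsup}
\limsup_{N\to\infty}\,\la v,\xb_N-y\ra+\rho\le0.
\end{equation}
\textit{If $v=0$, then $(x_n)$ is bounded and $\lim\|x_n-y\|$ exists.}
\ps
Let $R_N:=\max_{0\le n\le N}\|z_n-y\|$. As $\lambda_nu_n\to0$, we have
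$\|x_n-y\|\le R_n+K$ in all three cases. Summing (\ref{key}) up to any index
not exceeding $N$ gives
\[
R_N^2\le R_0^2+K(1+\|v\|\sigma_N)(1+R_N),
\]
and consequently
\begin{equation}\label{growth}
\|x_n-y\|\le K(1+\|v\|\sigma_n),\qquad\forall n\ge1.
\end{equation}
We sum (\ref{key}) once more, insert (\ref{growth}) and divide by $\sigma_N$:
\[
2\big(\la v,\xb_N-y\ra+\rho\big)
\le\frac{R_0^2}{\sigma_N}+K\sum_{n=1}^N\gamma_n\frac{1+\sigma_n}{\sigma_N}.
\]
The right-hand side tends to $0$ by dominated convergence, which proves
(\ref{limsup}). If $v=0$, then $(x_n)$ is bounded by (\ref{growth}), and
(\ref{key}) gives $\|z_n-y\|^2\le\|z_{n-1}-y\|^2+K\gamma_n$.
So $\|z_n-y\|$ converges, and $\|x_n-y\|$ has the same limit.

\medbreak\noindent
\textit{Step 3. Conclusion.}
Let $\xi$ be a weak sequential cluster point of $(\xb_n)$. If $\xi\notin\Scal$,
Proposition \ref{triples}\,(ii) with $w=0$ yields a test triple $(y,\xi-y,\rho)$
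such that $\la\xi-y,\xi-y\ra+\rho>0$, contrary to (\ref{limsup}).
Hence $\xi\in\Scal$. In particular, if $\Scal=\emptyset$, then $(\xb_n)$ has no
bounded subsequence.

Suppose $\Scal\ne\emptyset$. For each $y\in\Scal$, $(y,0,0)$ is a test triple by
Proposition \ref{triples}\,(i), so $(x_n)$ is bounded and $\|x_n-y\|$ converges.
We finish with the argument of Opial and Passty. If $\xi,\xi'\in\Scal$ are two
weak sequential cluster points of $(\xb_n)$, then
$\|x_n-\xi\|^2-\|x_n-\xi'\|^2$ converges. So does $\la x_n,\xi-\xi'\ra$, and
therefore so does $\la\xb_n,\xi-\xi'\ra$. It follows that
$\la\xi,\xi-\xi'\ra=\la\xi',\xi-\xi'\ra$, that is, $\xi=\xi'$.
\cqfd

With the parameters of \cite{LN13}, the theorem takes the following form.

\begin{coro}\label{cor}
Assume (\ref{LNparam}) and {\rm (H1)}. Then the conclusions of Theorem \ref{main}
hold for the shifted algorithm. They also hold for algorithm (\ref{efb}) in each
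of the following cases:
\ps
{\rm (i)} $\sum|\lambda_n-\lambda_{n-1}|\,\lambda_n^{-1/3}<\infty$, which is true
if $(\lambda_n)$ is nonincreasing and $(\lambda_{n-1}/\lambda_n)$ is bounded;

{\rm (ii)} $\sum|\lambda_n-\lambda_{n-1}|<\infty$ and $A\esum B$ is maximal
monotone;

{\rm (iii)} $\dim\Hcal<\infty$;

{\rm (iv)} $A=\partial\delta_C$, where $\delta_C$ is the indicator of a nonempty
closed convex set $C$.
\end{coro}

\proof
We have $\lambda_n\to0$ and $1+\|u_n\|\le K\lambda_n^{-1/3}$. Hence $(\eps_n)$ is
bounded, (\ref{param}) holds and $\sum\lambda_n^2<\infty$. Condition (a) is
trivial for the shifted algorithm. For (\ref{efb}), cases (i), (ii) and (iii)
imply (a), (b) and (c) respectively. The sufficient condition in (i) comes from
the estimate
\[
(\lambda_{n-1}-\lambda_n)\lambda_n^{-1/3}
\le(\lambda_{n-1}/\lambda_n)^{1/3}\int_{\lambda_n}^{\lambda_{n-1}}t^{-1/3}\,dt.
\]
In case (iv), every resolvent of $A$ is the projection onto $C$, so (\ref{efb})
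coincides with the shifted algorithm.
\cqfd

For problem (\ref{min}), averaging is unnecessary.

\begin{theorem}\label{convex}
Let $f,g:\Hcal\to\Rex$ be convex lower semicontinuous functions such that
$F:=f+g$ is proper and attains its minimum $F_*$. Let $(x_n)$ and $(u_n)$ satisfy
(\ref{alg}) with $A=\partial g$ and $B=\partial f$. Assume that $(\eps_n)$ is
bounded, that (\ref{param}) holds and that $\sum|\lambda_n-\mu_n|<\infty$.
Then $(x_n)$ converges weakly to a minimizer of $F$.
\end{theorem}

\proof
By (\ref{RT}), $\Scal$ is the set of minimizers of $F$ and case (b) of
Theorem \ref{main} applies. Thus $\|x_n-y\|$ converges for all $y\in\Scal$.
By the argument that ends Step 3, it suffices to show that all weak sequential
cluster points of $(x_n)$ minimize $F$. We keep the notation $a_n$,
$z_n=x_n-\lambda_nu_n$ and $\nu_n=\min\{\lambda_n,\mu_n\}$, and note that
$\sum\nu_n=\infty$.

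Fix $p\in\Scal$ and a closed ball $U$, of diameter $R$, containing $p$ and all
the $x_n$. For $\eta>0$, consider the closed convex set
\[
L:=\{y\in U:F(y)\le F_*+\eta\}.
\]
We shall prove that $\dist(x_n,L)\to0$. This places every weak cluster point in
$L$, and the theorem follows since $\eta$ is arbitrary.

The functions $f$ and $g$ are bounded below on $U$, hence bounded above on $L$.
So there is $K$ such that $f(m)-f(y)\ge-K$ and $g(m)-g(y)\ge-K$ for all $m\in U$
and $y\in L$. Fix $0<\tau<1$, and call an index $n\ge1$ \textit{far} if
$\dist(x_n,L)>\tau R$. If $n$ is far and $y\in L$, the point
$m=(1-\tau)x_n+\tau y$ lies in $U\setminus L$, so $F(m)>F_*+\eta$.
Proposition \ref{values}, applied to $g$ and to $f$, gives
\begin{align*}
(1-\tau)\la\mu_na_n+\lambda_nu_n,x_n-y\ra
&\ge\mu_n(g(m)-g(y))+\lambda_n(f(m)-f(y))-\lambda_n\eps_n/\tau\\
&\ge\nu_n(F_*+\eta-F(y))-K|\lambda_n-\mu_n|-\lambda_n\eps_n/\tau.
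\end{align*}
Since $F_*+\eta-F(y)\ge0$, we deduce from (\ref{identity}) that
\begin{equation}\label{far}
\|z_n-y\|^2+2\nu_n(F_*+\eta-F(y))\le\|z_{n-1}-y\|^2+\gamma_n
\end{equation}
for all far $n$ and all $y\in L$, where
\[
\gamma_n:=\lambda_n^2\|u_n\|^2
+\frac{2}{1-\tau}\big(K|\lambda_n-\mu_n|+\lambda_n\eps_n/\tau\big)
\]
is summable and does not depend on $y$.

If all large indices were far, (\ref{far}) with $y=p$ would give
$\sum\nu_n<\infty$. So the last index $k(n)\le n$ which is not far exists for
large $n$ and tends to infinity. For far $n$, taking the infimum over $y\in L$ in
(\ref{far}) gives $\dist(z_n,L)^2\le\dist(z_{n-1},L)^2+\gamma_n$.
Therefore, for all large $n$,
\[
\dist(z_n,L)^2\le\big(\tau R+\lambda_{k(n)}\|u_{k(n)}\|\big)^2
+\sum_{i>k(n)}\gamma_i.
\]
Hence $\limsup\dist(x_n,L)\le\tau R$, and we let $\tau\to0$.
\cqfd

\begin{remark}
{\rm
Theorem \ref{convex} covers algorithm (\ref{efb}) with nonincreasing steps.
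It also covers the shifted algorithm, and hence the projected approximate
subgradient algorithm ($g=\delta_C$), for all steps satisfying (\ref{param}).
}
\end{remark}

\begin{remark}
{\rm
Since (\ref{param}) does not tie $\eps_n$ to $\lambda_n$, it can be enforced
during the computation. Suppose that $A\esum B$ is maximal monotone and has a
zero. Let $b(x,\eps)\in B^\eps x$ be a selection, defined for $x\in\D(A)$ and
$0<\eps\le1$, which is bounded whenever $x$ stays bounded and $\eps$ stays away
from $0$. No rate of growth as $\eps\to0$ is required. Run (\ref{efb}) with
$x_0\in\D(A)$, $\lambda_0=\eps_0=1$, $\sigma_0=0$, $u_n=b(x_n,\eps_n)$ and
\[
\eps_n=(1+\sigma_{n-1})^{-2},\qquad
\lambda_n=\min\Big\{\lambda_{n-1},\frac{\eps_n}{1+\|u_n\|^2}\Big\},\qquad n\ge1.
\]
Then $(\lambda_n)$ is nonincreasing, and
\[
\lambda_n^2\|u_n\|^2\le\lambda_n\eps_n
\le\frac2{1+\sigma_{n-1}}-\frac2{1+\sigma_n}.
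\]
The proof of (\ref{growth}) does not use $\sum\lambda_n=\infty$, so $(x_n)$ is
bounded. If $(\sigma_n)$ were bounded, $(\eps_n)$ would stay away from $0$,
$(u_n)$ would be bounded, and $(\lambda_n)$ would stay away from $0$, which is
absurd. Thus (\ref{param}) and (b) hold, and Theorem \ref{main} applies with no
assumption on the generated sequence.
}
\end{remark}

\section{Examples}

We first give two situations in which Corollary \ref{cor} applies while
\cite[Theorem 3.1]{LN13} does not.

\begin{ex}
{\rm
\textit{Failure of (H2).} In $\Hcal=\R^2$, let $A=\partial\delta_C$ and
$B=\partial f$, where
\[
C=\R\times\{0\},\qquad f(s,t)=\sup_{r>0}\,\big(rs-r^2/2-t/r^3\big).
\]
Then $f(s,0)=\max\{s,0\}^2/2$, so $\Scal={]}{-\infty},0]\times\{0\}$.
For $r>0$, the supremum is attained at this value of $r$ both at the point
$(r,0)$ and at the point $(0,r^5/3)$. So $(r,-r^{-3})$ is a subgradient of $f$ at
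these two points.

Take $\lambda_n=1/(9(n+1))$, $\eps_n=\lambda_n^{1/3}$ and $x_0=(1,0)$. With the
choice $u_n=(s_n,-s_n^{-3})$ at $x_n=(s_n,0)$, we get
$s_{n+1}=(1-\lambda_n)s_n$. Thus $s_n$ has exact order $n^{-1/9}$, and (H1) holds.
On the other hand, if $(p,q)\in B^\eps(0,0)$, comparison with the point
$(0,r^5/3)$ gives $-q\ge r^{-3}-3\eps r^{-5}$. For $r^2=6\eps$ this yields
$|q|\ge(6\eps)^{-3/2}/2$. Whatever $M$, the set
$B^\eps(0,0)\cap(M/\eps)B_\Hcal$ is therefore empty for small $\eps$, and (H2)
fails.
}
\end{ex}

\begin{ex}
{\rm
\textit{Failure of maximality.} Let $\Hcal$ be the complex space $\ell^2$, seen
as a real Hilbert space. Let $Q$ be the skew-adjoint operator
$(Qx)_j={\rm i}jx_j$, $j\ge1$, on its natural domain, and let
$c=(j^{-3/2})_{j\ge1}\notin\D(Q)$. Put $Ax=Qx+x-c$ and $B=-Q$.
Testing the definition of $B^\eps$ on multiples of the basis vectors shows that
$B^\eps=B$. The monotone operators $A\esum B$ and $A\vsum B$ contain the
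restriction of $x\mapsto x-c$ to the dense set $\D(Q)$, so they are restrictions
of this map. Hence $\Scal\subset\{c\}$, while $A\esum B$ has domain $\D(Q)$, is
not maximal, and has no zero.

For $\lambda_n=1/(n+1)$ and $x_0=0$, algorithm (\ref{efb}) reads, in coordinates,
\[
x_{n+1,j}-c_j=\frac{1+{\rm i}j\lambda_n}{1+\lambda_n+{\rm i}j\lambda_n}\,
(x_{n,j}-c_j).
\]
It follows that $|x_{n,j}-c_j|\le c_j$ and $|x_{n+1,j}-x_{n,j}|\le c_j/j$, whence
\[
|u_{n,j}|=j|x_{n,j}|\le c_j\min\{2j,n\}\le c_j(2j)^{2/3}n^{1/3}.
\]
As $\sum c_j^2j^{4/3}<\infty$, (H1) holds with $\eps_n=\lambda_n^{1/3}$.
The iterates being bounded, Corollary \ref{cor}\,(i) shows that $\Scal=\{c\}$ and
that $\xb_n\to c$ weakly. So the variational sum cannot be replaced by the
extended sum in the definition of $\Scal$.
}
\end{ex}

Finally, we show that for algorithm (\ref{efb}) in infinite dimension, the
assumption on the variation of the steps in Corollary \ref{cor} cannot be omitted.

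\begin{theorem}\label{counter}
On $\Hcal=\ell^2\times\ell^2$ there are proper convex lower semicontinuous
functions $f$ and $g$ such that, for $A=\partial g$ and $B=\partial f$:
\ps
{\rm (i)} $\D(A)\subset\bigcap_{\eps>0}\D(B^\eps)$, and $A\esum B$ is maximal
monotone and has a zero;

{\rm (ii)} some sequence generated by (\ref{efb}), with
$u_n\in\partial_{\eps_n}f(x_n)$, satisfies (\ref{LNparam}), {\rm (H1)} and
$\|\xb_n\|\to\infty$.
\end{theorem}

\proof
(i) Write $x=(s_i,t_i)_{i\ge1}$. Let $d_1=1/8$, $d_{i+1}=d_i^3$, $k_i=d_i^{-2}$ and
\[
C:=\{x\in\Hcal:0\le t_i\le d_i^3,\ \forall i\ge1\}.
\]
On $C$ we have $0\le k_it_i\le d_i$. Define
\[
f(x):=3\sum_ik_i\max\{t_i,0\},\qquad
g(x):=\begin{cases}
-\sum_i\big(k_it_i+\min\{k_it_i,d_is_i\}\big)&\mbox{if }x\in C,\\
+\infty&\mbox{otherwise.}
\end{cases}
\]
The terms of $f$ are nonnegative, and the series for $g$ converges uniformly on
bounded subsets of $C$. Both functions are thus convex, lower semicontinuous and
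finite on $C$. In particular $\D(A)\subset C\subset\D(\partial_\eps f)$ for all
$\eps>0$. On $C$ we have $f+g\ge\sum k_it_i\ge0$, so the origin minimizes $f+g$.
Together with (\ref{RT}), this proves (i).
\ps
(ii) The resolvent of $\partial g$ acts separately on each pair $(s_i,t_i)$.
Consider one iteration of (\ref{efb}) with step $\lambda$ and a vector
$u=(0,w_i)_{i\ge1}$. By the optimality condition of the proximal step, the new
point is given by
\begin{equation}\label{block}
s_i'=s_i+\lambda(1-\theta_i)d_i,\qquad
t_i'=P_i\big(t_i-\lambda w_i+\lambda(1+\theta_i)k_i\big),
\end{equation}
where $P_i$ is the projection onto $[0,d_i^3]$, $\theta_i\in[0,1]$, and
$\theta_i=0$ whenever $d_is_i'<k_it_i'$. In particular, no coordinate $s_i$ ever
decreases.

We start at $x_0=0$ and proceed in stages $j=1,2,\dots$, always with
$\eps_n=\lambda_n^{1/3}$. Stage $j$ uses two kinds of steps:
\begin{itemize}
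\item \textit{long steps}, with $\lambda=d_j^5$ and $u=0$;
\item \textit{short steps}, with $\lambda=d_j^6$, $w_i=3k_i$ for $i\le j$, and
$w_i=0$ for $i>j$.
\end{itemize}
A \textit{sweep} is a run of $2/d_j$ short steps; its total length is $2d_j^5$.
Stage $j$ consists of one sweep, followed by $d_j^{-6}$ cycles, each made of one
long step and then one sweep.

We claim that $t_1=\dots=t_j=0$ after each sweep of stage $j$. By (\ref{block}),
a short step gives $t_i'\le\max\{t_i-\lambda k_i,0\}$ for $i\le j$. So it is
enough that $t_i\le2d_j^5k_i$ for $i\le j$ when the sweep begins. This holds for
the first sweep, since $t_i=0$ for $i<j$ by induction on $j$, and
$t_j\le d_j^3=d_j^5k_j$. It holds for each later sweep by (\ref{block}), since
the preceding long step starts from $t_1=\dots=t_j=0$. The claim is proved.

Next we check that $u_n\in\partial_{\eps_n}f(x_n)$. At every step of stage $j$
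we have $f\ge\la u_n,\cdot\ra$ on $\Hcal$. Moreover, using the claim in the case
of a long step,
\[
f(x_n)-\la u_n,x_n\ra=3\sum_{i>j}k_it_i\le3\sum_{i>j}d_i\le6d_j^3\le d_j^2\le\eps_n.
\]
These two facts give the desired inclusion.

Hypothesis (H1) holds because $u_n=0$ at long steps, while at short steps
\[
\eps_n\|u_n\|\le3d_j^2\sum_{i\le j}k_i\le6.
\]
The steps of stage $j$ add up to a number between $1/d_j$ and $5/d_j$, and none
exceeds $d_j^5$. Hence $\sum\lambda_n=\infty$ and
$\sum\lambda_n^{4/3}\le5\sum_jd_j^{2/3}<\infty$, so (\ref{LNparam}) holds.

It remains to follow the coordinate $s_j$. At a long step of stage $j$ we have
$\lambda k_j=d_j^3$, so $t_j'=d_j^3$ and $k_jt_j'=d_j$. Therefore either
$s_j'\ge1$, or $\theta_j=0$ and $s_j'=s_j+d_j^6$. There are $d_j^{-6}$ such
steps, so $s_j\ge1$ at the end of stage $j$ and at all later times. Since
$\sigma_n\to\infty$, the coordinate $s_j$ of $\xb_n$ has lower limit at least
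$1$. This is true for every $j$, whence $\|\xb_n\|\to\infty$.
\cqfd

\end{document}
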